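# Limits of Transformation-based Consistent Estimation at Standstill: Analysis, Lower Bounds and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**—The transformed extended Kalman filter (T-EKF) of Hao, Tian and He makes the unobservable subspace constant by a state-dependent linear transformation, with the aim of obtaining consistency without Lie group structure. We show that this aim cannot be met in general. We consider driftless systems whose unobservable subspace is the kernel of the output Jacobian and whose odometry noise is visible in the output. The robot rests for $\tau/\sigma^2$ steps, and the noise level $\sigma$ tends to zero. The true uncertainty along the unobservable directions stays constant, but the filter multiplies its prior by a random matrix product. Unless the transformation selects a basis of infinitesimal symmetries, there are a rest state, a noise channel and a small prior for which, with positive probability, the filter is overconfident by any prescribed factor or fails an innovation test. For compact, bracket-generating systems with as many inputs as outputs, the best covariance collapse rate over all transformations is a Fisher information. For a parked trailer with measured hitch position, every matched transformation of polynomial growth has a rest state where the normalized error exceeds $e^{(1-\varepsilon)\tau}$ with limiting probability at least $1/2$. The classical EKF already attains the best collapse rate there, while an estimator that transports the covariance along the estimated path is asymptotically exact.

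## I. Introduction

An estimator is consistent when its errors are centered and its reported covariance agrees with the actual one [1]. In partially observable problems, such as cooperative localization (CL) and simultaneous localization and mapping (SLAM), the extended Kalman filter (EKF) is overconfident. The accepted explanation is that its linearized model has too few unobservable directions [2], [3].

Invariant filters restore these directions by using a symmetry group [4], [5]. Transformation-based filters promise the same benefit without a group. Hao, Tian and He [6] multiply the error state by a matrix $T(x)$ that makes the unobservable subspace constant. They construct $T$ from any suitably partitioned basis of that subspace, and propose the resulting T-EKF for arbitrary partially observable systems. They also observe that performance depends on $T$, and leave its best choice open.

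In this paper, we determine how much the choice of $T$ can achieve for a robot that stands still while its sensors report noise. A constant unobservable subspace stops the measurement update from reducing the prior along that subspace. It does not stop the transformed propagation Jacobian from doing so. This Jacobian is evaluated at a spurious motion, and the update that cancels the motion need not cancel its effect on the covariance.

Our results concern driftless systems in which the output Jacobian annihilates exactly the unobservable directions. Unless stated otherwise, they hold for small noise that is visible in the output, and for a small prior. The contributions are as follows:

- We derive the limit law of the reported covariance when the estimate stays in place. We also prove an inconsistency bound that needs no such hypothesis and covers both state updates of [6] (Theorems 1 and 2).
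- We prove that a transformation can pass the standstill test only if it comes from symmetries of the system (Theorem 3). This is a converse to the known guarantees for invariant filters.
- For compact, bracket-generating systems with as many inputs as outputs, we compute the best covariance collapse rate over all transformations and construct a transformation that attains it (Theorem 4).
- We show that a parked trailer makes every matched transformation of polynomial growth exponentially overconfident, although a simple estimator outside the framework is asymptotically exact (Theorems 5 and 6).

Section II reviews earlier work. Section III analyzes the standstill test. Section IV treats the best transformation and the alternative estimator. Sections V and VI apply the results to trailer tracking and CL. Sections VII and VIII discuss and conclude. The longer proofs are in the Appendix.

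## II. Related Work

### A. Inconsistency Analysis

The idea of testing a filter on a stationary robot is due to Julier and Uhlmann [2]. Huang, Mourikis and Roumeliotis [3] traced the failure of the EKF to the rank of its observability matrix. In all our examples this rank is correct.

### B. Symmetry-Based Estimators

Barrau and Bonnabel [4] proved that the invariant EKF for SLAM gains no information about the global frame. Brossard, Barrau and Bonnabel [5] treated general symmetric systems. The sufficiency part of our Theorem 3 is, in substance, contained in these works. The identity behind it, that the Jacobian carries the unobservable basis to itself, is also imposed by observability-constrained filters [7]. To our knowledge, necessity of symmetry has not been proved before.

### C. Transformation-Based Estimators

Song, Zhao and Huang [8] and Hao, Tian and He [6] relate observability matching to constancy of the unobservable subspace, and obtain constancy by linear transformations. Tian, He and Hao later studied the alignment of this subspace at each estimation step [9]. They also extended the transformation design to equivariant filters, as a route to consistency when no suitable symmetry is apparent [10]. These criteria concern the subspace. Ours concerns the action of the filter inside it.

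### D. Covariance Transport and Stochastic Flows

Covariance transport by an affine connection is developed in [11], and the estimator of Section IV-B is in that spirit. Relative entropy formulas for the volume contraction of stochastic flows appear in Baxendale [12]. Their Fisher information form is due to Bedrossian, Blumenthal and Punshon-Smith [13]. Our identity (14) is a fiberwise version of theirs. The new point is that this quantity is the exact value of a filter design problem. The nontrivial holonomy of the trailer is classical [14].

## III. Covariance Collapse Issue Analysis

This section defines the standstill test, derives the behavior of the T-EKF in it, and identifies the transformations that can pass it.

### A. Covariance Collapse Issue Statement

Consider a smooth system with state $x\in\mathbb R^n$, true input $\bar u_k\in\mathbb R^d$, odometry reading $u_k$ and measurement $y_k$:

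$$x_k=f(x_{k-1},\bar u_k),\qquad u_k=\bar u_k+\sigma\xi_k,\qquad y_k=h(x_k)+\sigma w_k. \tag{1}$$

The noises $\xi_k\sim\mathcal N(0,I)$ and $w_k\sim\mathcal N(0,R)$ are independent, and $R\succ0$. On a manifold, local statements are read in charts. Write

$$g_j=\partial_{u_j}f(\cdot,0),\qquad G=[g_1\ \cdots\ g_d],\qquad H=Dh,\qquad [X,Y]=DY\,X-DX\,Y.$$

We assume throughout:

- **(A1)** The system is driftless: $f(x,0)=x$.
- **(A2)** The space $\mathbb N(x)=\operatorname{Ker}H(x)$ has constant dimension $r\ge1$, and $\partial_xf(x,u)\mathbb N(x)\subseteq\mathbb N(f(x,u))$.

Thus $\mathbb N$ is the unobservable subspace along every trajectory.

**Definition 1.** A smooth invertible matrix function $T$ is *matched* if $T(x)\mathbb N(x)$ is the column space of a constant $n\times r$ matrix $E$. Its *basis* is $V(x)=T(x)^{-1}E$. We call $T$ *symmetric* if $[V_a,g_j]=0$ for every column $V_a$ and every $j$.

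Matching is the design requirement of [6]. In the original coordinates (T-EKF 2 of [6]), the filter is

$$
\begin{aligned}
\hat x_k^-&=f(\hat x_{k-1},u_k), & P_k^-&=F_kP_{k-1}F_k^\top+\sigma^2G_kG_k^\top,\\
\nu_k&=y_k-h(\hat x_k^-), & S_k&=H_kP_k^-H_k^\top+\sigma^2R,\\
K_k&=P_k^-H_k^\top S_k^{-1}, & P_k&=\Delta_k(I-K_kH_k)P_k^-\Delta_k^\top .
\end{aligned}\tag{2}
$$

Here $F_k$ and $G_k$ are the Jacobians of $f$ at $(\hat x_{k-1},u_k)$, $H_k=H(\hat x_k^-)$, and $\Delta_k=T(\hat x_k)^{-1}T(\hat x_k^-)$.

The estimate $\hat x_k$ is always a measurable function of the data up to time $k$. Put $\delta_k=K_k\nu_k$. The state update is *admissible* if, locally uniformly in $\hat x_k^-$ and for small $\delta_k$,

$$\hat x_k=\hat x_k^-+\delta_k+O(|\delta_k|^2). \tag{3}$$

This covers the approximate update of [6] and the smooth retractions of [5]. By the implicit function theorem, it also covers the exact update of [6], taken at its nearest solution.

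**Definition 2 (Standstill test).** Fix a state $x^*$ at which $HG$ has full column rank, so that the odometry noise is *visible*. Put $V_*=V(x^*)$, and choose an $r\times n$ matrix $\Theta$ with $\Theta V_*=I$. Then $\zeta=\Theta(x-x^*)$ is a local coordinate on the level set $\{h=h(x^*)\}$.

The true input is zero. The true state is drawn on this level set, independently of the noises, with $\mathbb E\zeta=0$ and $\operatorname{Cov}\zeta=s^2\Sigma\succ0$. The filter starts from

$$\hat x_0=x^*,\qquad P_0=s^2V_*\Sigma V_*^\top+\sigma^2\Pi_0,$$

with a fixed $\Pi_0\succeq0$, and runs for $k_\sigma=\lfloor\tau/\sigma^2\rfloor$ steps. The test *in the channel* $c\in\mathbb R^d$ is the test for the single-input system $(x,t)\mapsto f(x,tc)$.

The data in this test are independent of $\zeta$, so the posterior equals the prior. With $\hat\zeta_k=\Theta(\hat x_k-x^*)$, the normalized estimation error squared (NEES) of $\zeta$, averaged given the data, is exactly

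$$\mathcal E_k=\frac1r\operatorname{tr}\!\left[(\Theta P_k\Theta^\top)^{-1}\big(s^2\Sigma+\hat\zeta_k\hat\zeta_k^\top\big)\right]. \tag{4}$$

We set $\mathcal E_k=\infty$ if the inverse does not exist. A correct covariance gives $\mathcal E_k=1$.

We also use the normalized innovation $q_k=\nu_k^\top S_k^{-1}\nu_k$. Its nominal law is chi-square [1], under which $\sigma^2\sum_{k\le k_\sigma}q_k^2$ stays bounded in probability. Finally, we abbreviate

$$\Pr\nolimits_*=\liminf_{s\to0}\ \liminf_{\sigma\to0}\ \Pr .$$

Both the noise and the prior are small in this limit, so a failure cannot be blamed on a large initial error.

### B. Consistency Conditions

We address three questions:

- **Q1**: What happens to the prior along the unobservable directions?
- **Q2**: Can the state update repair the result?
- **Q3**: Which transformations retain the prior?

By (A2), there is a unique smooth $r\times r$ matrix $A(x,u)$ with

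$$\partial_xf(x,u)\,V(x)=V(f(x,u))\,A(x,u),\qquad A(x,0)=I. \tag{5}$$

It is the unobservable block of the transformed propagation Jacobian. Put $A_k=A(\hat x_{k-1},u_k)$ and $\Phi_k=A_k\cdots A_1$, with $\Phi_0=I$.

**Lemma 1.** *For every matched $T$ and all data,*

$$P_k=s^2V(\hat x_k)\Phi_k\Sigma\Phi_k^\top V(\hat x_k)^\top+P_k^0. \tag{6}$$

*Here $P_k^0\succeq0$ and its prediction $P_k^{0-}$ obey (2) along the same estimates, starting from $\sigma^2\Pi_0$, with the same $S_k$ and $K_k$.*

*Proof.* See Appendix A. ∎

Define

$$B_j=\partial_{u_j}A(\cdot,0)\quad(1\le j\le d),\qquad B_0=\tfrac12\sum_j\partial^2_{u_j}A(\cdot,0),$$

$$\rho_T=\tfrac12\sum_j\partial_{u_j}^2\log\det A(\cdot,u)\big|_{u=0}=\operatorname{tr}B_0-\tfrac12\sum_{j\ge1}\operatorname{tr}(B_j^2). \tag{7}$$

Realize the odometry noise as $u_k=\beta(k\sigma^2)-\beta((k-1)\sigma^2)$, where $\beta$ is a standard Brownian motion in $\mathbb R^d$. Let

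$$d\Phi=B_0(x^*)\Phi\,dt+\sum_{j\ge1}B_j(x^*)\Phi\,d\beta_j,\qquad\Phi(0)=I. \tag{8}$$

**Theorem 1.** *Let $T$ be matched. Suppose that in the standstill test $\max_{k\le k_\sigma}|\hat x_k-x^*|\to0$ in probability as $\sigma\to0$. Then, in probability,*

$$\max_{k\le k_\sigma}\big\|P_k-s^2V_*\Phi(k\sigma^2)\Sigma\Phi(k\sigma^2)^\top V_*^\top\big\|\to0 .$$

*Proof.* See Appendix C. ∎

So the reported covariance follows (8) even if the estimate is held at $x^*$. The largest NEES along this limit is

$$Z(\tau)=\max_{t\le\tau}\frac1r\operatorname{tr}\!\left[\Sigma\big(\Phi(t)\Sigma\Phi(t)^\top\big)^{-1}\right].$$

The arithmetic–geometric mean inequality and Itô's formula give

$$Z(\tau)\ge(\det\Phi(\tau))^{-2/r},\qquad \log\det\Phi(\tau)=\rho_T(x^*)\tau+\sum_{j\ge1}\operatorname{tr}B_j(x^*)\,\beta_j(\tau). \tag{9}$$

A transformation might try to escape Theorem 1 by moving the estimate. The next theorem shows that this does not help.

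**Theorem 2.** *Let $T$ be matched and the update admissible. In the standstill test, for all $\tau,M,M'>0$,*

$$\Pr\nolimits_*\Big(\max_{k\le k_\sigma}\mathcal E_k>M\ \text{ or }\ \sigma^2\sum_{k\le k_\sigma}q_k^2>M'\Big)\ \ge\ \Pr\big(Z(\tau)>M\big). \tag{10}$$

*If $H(x^*)G(x^*)$ is square, the alternative involving $q_k$ can be deleted.*

*Proof.* See Appendix D. ∎

We can now answer Q3.

**Theorem 3.** *Let $T$ be matched.*

*(a) Suppose that $HG$ is nowhere zero and $T$ is not symmetric. Then there are a rest state and a visible channel such that, for all $\tau,M>0$, some $\Sigma\succ0$ gives $\Pr(Z(\tau)>M)>0$.*

*(b) Suppose that $T$ is symmetric and each $f(\cdot,u)$ is a composition of flows of constant linear combinations of the $g_j$. Then $P_k\succeq s^2V(\hat x_k)\Sigma V(\hat x_k)^\top$ for all $k$ and all data.*

*(c) Suppose that $T$ is symmetric, the state space is connected, and the $g_j$ are bracket generating, meaning that they and their iterated brackets span every tangent space. Then the columns of $V$ span an $r$-dimensional Lie algebra of vector fields that preserve $h$ and every $g_j$.*

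*Proof.* See Appendix E. ∎

**Remark 1.** For the systems covered by all three parts, a transformation that retains the prior supplies the Lie algebra from which an invariant filter would start. On such systems, choosing $T$ cannot substitute for a missing symmetry.

**Remark 2.** Proposition 2 of [5] states that the filter's information along a propagated unobservable vector does not increase. There is no conflict with our results. That vector is $V(\hat x_k)\Phi_kv$, and it may itself shrink.

## IV. Best Transformation and Path-based Estimation Approach

This section quantifies the loss in the absence of symmetry. It then shows that the loss comes from the framework and is not inherent in the estimation problem.

### A. Design of the Best Transformation

By (9), the determinant of the limiting covariance of $\zeta$ has exponent $2\rho_T(x^*)$. We therefore maximize $\min_x\rho_T(x)$, under the following assumption.

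- **(A3)** The state space is a compact connected manifold, and $h$ is a submersion with connected fibers. The map $f(\cdot,u)$ is the time-one flow of $\sum_ju_jg_j$. The $g_j$ are bracket generating, $HG$ is everywhere square and invertible, and a matched transformation exists.

Let $\mathcal L=\frac12\sum_jg_j^2$. By the theorems of Hörmander [15] and Bony [16], $\mathcal L$ is hypoelliptic and its diffusion has a smooth positive transition density. By compactness, the diffusion is then exponentially ergodic, and its invariant probability $\mu$ has a smooth positive density. Consequently $\mathcal L\varphi=\psi$ has a smooth solution whenever $\psi$ is smooth and $\int\psi\,d\mu=0$.

Let $\mu_y$ be the conditional law of $\mu$ on the fiber $h^{-1}(y)$. The diffeomorphism $f(\cdot,u)$ maps this fiber onto another fiber $h^{-1}(y')$. Let $\pi(\cdot,u)$ be the density, with respect to $\mu_y$, of the pullback of $\mu_{y'}$. Define the Fisher information

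$$\mathcal J=\int\big|\nabla_u\log\pi(x,0)\big|^2\,\mu(dx). \tag{11}$$

It depends only on the system.

**Theorem 4.** *Under (A3),*

$$\max_{T\ \mathrm{matched}}\ \min_x\ 2\rho_T(x)=-\mathcal J. \tag{12}$$

*(a) Every matched $T$ has a rest state at which, for every admissible update, every $\Sigma$, every $\tau$ and every $M<e^{\mathcal J\tau/r}$,*

$$\Pr\nolimits_*\big(\max_{k\le k_\sigma}\mathcal E_k>M\big)\ge\tfrac12 .$$

*(b) Some matched $T$ has $2\rho_T\equiv-\mathcal J$. For this $T$, at standstill and for any choice of estimates, almost surely*

$$\limsup_{k\to\infty}\Big|\frac1k\log\det(\Phi_k\Sigma\Phi_k^\top)+\sigma^2\mathcal J\Big|\le C\sigma^3,$$

*where $C$ depends only on the system and $T$.*

*(c) If $r=1$, then $\mathcal J=0$ if and only if a symmetric transformation exists.*

*Proof.* See Appendix F. ∎

**Remark 3.** Under (A3) with one unobservable direction, there is no intermediate case. Either the system has a symmetry, or every matched transformation is exponentially overconfident at some rest state, at a rate bounded below independently of the transformation.

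### B. Path-based Estimator

Let $x=(b,z)\in\mathbb R^d\times\mathbb R^r$, $h(x)=b$ and $g_j=(\mathbf e_j,\gamma_j(x))$. Here $\mathbf e_j$ is the $j$th unit vector, and the $\gamma_j$ are smooth with bounded first derivatives. Let $f(\cdot,u)$ be the time-one flow of $\sum_ju_jg_j$. No symmetry is assumed.

The component $b$ obeys a linear model. Let $K$ be its steady-state Kalman gain, and define

$$
\begin{aligned}
\hat u_k&=u_k+K(y_k-\hat b_{k-1}-u_k),\\
\hat x_k&=f(\hat x_{k-1},\hat u_k),\qquad P_k^z=D_kP^z_{k-1}D_k^\top ,
\end{aligned}\tag{13}
$$

where $D_k$ is the $zz$ block of $\partial_xf(\hat x_{k-1},\hat u_k)$. Start from $\hat x_0=x^*=(b^*,z^*)$ and $P_0^z=s^2\Sigma$.

**Theorem 5.** *For this system, let the true inputs be deterministic, with $\sum_{k\le k_\sigma}|\bar u_k|$ bounded independently of $\sigma$. Let $b_0=b^*$. Let $z_0$ be independent of the noises, with mean $z^*$, covariance $s^2\Sigma$ and $|z_0-z^*|=O(s)$. Write $\mathcal M_k$ for the conditional expectation of $(z_k-\hat z_k)(z_k-\hat z_k)^\top$ given the data. Then, for all $\tau,\varepsilon>0$,*

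$$\Pr\nolimits_*\big((1-\varepsilon)P_k^z\preceq\mathcal M_k\preceq(1+\varepsilon)P_k^z\ \text{ for all }k\le k_\sigma\big)=1 .$$

*Proof.* See Appendix G. ∎

### C. Comparison of the Two Estimators

The T-EKF transports the covariance along the raw odometry step with the Jacobian of $f$, and then back with $\Delta_k$. These transports cancel to first order on $\mathbb N$ only when the $B_j$, $j\ge1$, vanish. Estimator (13) transports the covariance once, along the corrected step. Theorem 5 covers standstill as well as any motion of bounded length with stops.

## V. Application in Trailer Tracking

### A. Problem Statement of Trailer Tracking

A trailer of unit length has hitch position $p\in\mathbb R^2$ and heading $\theta\in\mathbb R$. Put $\mathbf t=(\cos\theta,\sin\theta)^\top$ and $\mathbf n=(-\sin\theta,\cos\theta)^\top$. The wheels do not slip, so $\dot\theta=\mathbf n^\top\dot p$. Odometry reports the displacement of the hitch, and a position sensor reports $p$:

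$$x=(p,\theta),\qquad G(x)=\begin{bmatrix}I_2\\ \mathbf n^\top\end{bmatrix},\qquad h(x)=p .$$

We take $f$ to be either the exact flow or the Euler step $x+G(x)u$. In both cases $\mathbb N=\operatorname{span}(\mathbf e_3)$ and $HG=I_2$. The unobservable subspace is already constant, so the classical EKF, with $T=I$, meets the design requirement of [6].

### B. Lower Bound for All Transformations

**Theorem 6.** *Let $T$ be matched, with $\limsup_{|x|\to\infty}|x|^{-2}\log\|T(x)\|\le0$. This includes every $T$ of polynomial growth. Let $\varepsilon>0$.*

*(a) There is a rest state at which, for either discretization, every $R\succ0$, every admissible update and every $\tau>0$,*

$$\Pr\nolimits_*\big(\max_{k\le k_\sigma}\mathcal E_k>e^{(1-\varepsilon)\tau}\big)\ge\tfrac12 .$$

*The left side tends to $1$ as $\tau\to\infty$. The classical EKF has $2\rho_I\equiv-1$, and $\inf_x2\rho_T(x)\le-1$.*

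*(b) Take the Euler step, exact position fixes ($R=0$, $\Pi_0=0$) and the approximate update $\hat x_k=\hat x_k^-+\delta_k$. Fix $\sigma,s>0$. There is a rest state at which, almost surely,*

$$\liminf_{k\to\infty}\frac1k\log\mathcal E_k\ge\lambda(\sigma)-\varepsilon,\qquad\lambda(\sigma)=-2\,\mathbb E\log|1-\sigma\xi|=\sigma^2+O(\sigma^4),$$

*where $\xi$ is standard normal. For the classical EKF, the limit equals $\lambda(\sigma)$ at every rest state.*

*Proof.* Write $V=\pm e^{-\varphi}\mathbf e_3$. Then $\varphi=\log|T\mathbf e_3|-\log|E|$, and (5) gives

$$A(x,u)=A_I(x,u)\,e^{\varphi(f(x,u))-\varphi(x)},$$

where $A_I$ belongs to $T=I$. For the Euler step, $A_I=1-\mathbf t^\top u$. For the flow, $\log A_I=-\mathbf t^\top u-\frac12(\mathbf n^\top u)^2+O(|u|^3)$. Both give $\rho_I=-\frac12$. Since $\sum_jDg_j\,g_j=0$, in both cases

$$\rho_T=-\tfrac12+\tfrac12\operatorname{tr}\big(G^\top\nabla^2\varphi\,G\big).$$

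For $\varepsilon'>0$, the growth condition makes $\varphi(x)-\varepsilon'|x|^2$ attain its maximum at some $x^*$. There $\nabla^2\varphi\preceq2\varepsilon'I$. As $\operatorname{tr}G^\top G=3$, we obtain $\rho_T(x^*)\le-\frac12+3\varepsilon'$. Take $6\varepsilon'<\varepsilon$. Part (a) follows from (9) and the square case of Theorem 2.

For (b), suppose that $\hat x_{k-1}=x^*$ and $P^0_{k-1}=0$. Then $S_k=\sigma^2I$, $K_k=G(x^*)$ and $\nu_k=-u_k$. Hence $\hat x_k=x^*$ and $P_k^0=0$. By induction, $\mathcal E_k=\Phi_k^{-2}$, and the factors $A(x^*,u_k)$ are independent and identically distributed.

At the maximum point chosen above,

$$\log|A(x^*,u)|\le\log|1-\mathbf t^\top u|+\varepsilon'\big(|x^*+Gu|^2-|x^*|^2\big).$$

The right side has mean $-\lambda(\sigma)/2+3\varepsilon'\sigma^2$. The strong law of large numbers gives the bound when $6\varepsilon'\sigma^2\le\varepsilon$, and it gives the stated limit when $\varphi$ is constant. ∎

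**Remark 4.** For a one-meter trailer with 5 cm of odometry noise per step, the heading variance of the EKF in part (b) loses a factor $e$ about every 400 steps in the long run. The trailer has not moved, and no measurement depends on its heading. The exact-flow trailer satisfies the hypotheses of Theorem 5.

## VI. Application in Multi-Robot Cooperative Localization

### A. Problem Statement of CL

Take two planar robots at distance $D>0$, with the motion model of [6], each measuring the relative position of the other. Assumptions (A1) and (A2) hold near such a state. A basis $N(x)$ of $\mathbb N(x)$ consists of the generators of the two translations and the rotation of the plane.

### B. Transformation Design

Both transformations used for CL in [6] have $V=N$. They are symmetric, and each motion step is a translation flow followed by a rotation flow. By Theorem 3(b), they retain the prior.

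The general construction in Theorem 4 of [6] also accepts the orthonormalized basis $V=NU$, where $|\det U|^{-2}=\det N^\top N=2(4+D^2)$. Put the noise in the forward odometry of a robot that points directly away from the other. Then

$$\log\det A=\tfrac12\log\frac{4+(D+u)^2}{4+D^2},\qquad \operatorname{tr}B_1=\frac{D}{4+D^2},\qquad2\rho_T=\frac{4-D^2}{(4+D^2)^2}.$$

By (9), the right side of (10) is positive for every $M$. For $D>2$ it tends to one as $\tau\to\infty$. Thus the choice of basis matters even when the system has a symmetry.

## VII. Beyond the Results: A Discussion

### A. Connections

Observability matching requires the transformed Jacobian to preserve a fixed subspace. Retaining the prior at standstill requires it, in addition, to act trivially on that subspace to first order in the input noise. The unobservable directions in the applications of [6] come from rigid motions, whose generators provide such a basis. The difference between the two requirements appears with other bases, and it cannot be removed in systems such as the trailer.

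### B. Limitations

The analysis needs (A1), (A2) and visible noise, so it does not cover inertial navigation. The true input is fixed and its reading is noisy, as in a simulation with prescribed ground truth. Process noise independent of a commanded input is a different experiment.

When $HG$ is not square, Theorem 2 leaves open which of the two consistency statistics fails. Theorem 3(b) guarantees that the prior is retained, but not that the estimate is unbiased. Likewise, the optimality statements in Theorems 4 and 6(a) concern the covariance exponent. A matching upper bound for the NEES itself is proved only in Theorem 6(b). We report no experiments.

## VIII. Conclusions and Future Work

For the driftless systems considered here, a constant unobservable subspace does not make a transformed EKF consistent. Passing the standstill test requires symmetries. Under (A3), the unavoidable covariance collapse rate is the Fisher information (11). For a parked trailer, no matched transformation of polynomial growth improves the worst-case rate of the classical EKF, whereas transport along the estimated path removes the effect on the same time scale.

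It remains open to extend the lower bound to systems with drift, and to extend (13) to systems whose observable part is nonlinear.

## Appendix

In Appendices B–D, constants $C,c>0$ may depend on the system, $T$, $x^*$, $\Theta$, $\Sigma$, $\Pi_0$, $R$, $\tau$ and the constants in (3). They do not depend on $\sigma$, $s$, $\eta$, $\Gamma$ or $M'$.

### A. Proof of Lemma 1

Suppose that $P_{k-1}=V(\hat x_{k-1})XV(\hat x_{k-1})^\top+P^0_{k-1}$. By (5),

$$P_k^-=V(\hat x_k^-)A_kXA_k^\top V(\hat x_k^-)^\top+P_k^{0-}.$$

Since $H_kV(\hat x_k^-)=0$, the first term enters neither $S_k$ nor $K_k$, and $I-K_kH_k$ leaves it unchanged. Finally, $\Delta_kV(\hat x_k^-)=T(\hat x_k)^{-1}E=V(\hat x_k)$. Induction gives (6). ∎

### B. Two Auxiliary Estimates

Fix a small $\eta>0$. Let $\kappa$ be the first $k\le k_\sigma$ with $|\hat x_k-x^*|>\eta$, and let $\kappa=k_\sigma$ if there is none.

**Lemma 2.** $\ \limsup_{\sigma\to0}\Pr\big(\max_{k\le\kappa}\|\Phi_k-\Phi(k\sigma^2)\|>\sqrt\eta\big)\le C\eta$.

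*Proof.* Let $\mathcal F_k$ be generated by $w_1,\dots,w_k$ and by $\beta$ up to time $k\sigma^2$. Put $\tilde x_{k-1}=\hat x_{k-1}$ if $k\le\kappa$, and $\tilde x_{k-1}=x^*$ otherwise. This variable is $\mathcal F_{k-1}$-measurable and lies within $\eta$ of $x^*$. Let

$$\tilde A_k=A\big(\tilde x_{k-1},u_k\mathbf 1_{|u_k|\le\sqrt\sigma}\big),\qquad\tilde\Phi_k=\tilde A_k\cdots\tilde A_1 .$$

With probability tending to one, $\tilde\Phi_k=\Phi_k$ for all $k\le\kappa$.

The matrix $Y_k=\Phi(k\sigma^2)\Phi((k-1)\sigma^2)^{-1}$ is independent of $\mathcal F_{k-1}$. It has mean $e^{\sigma^2B_0(x^*)}$, and it equals $I+\sum_{j\ge1}B_j(x^*)u_{k,j}+O(\sigma^2)$ in $L^2$. Taylor expansion of $A$ gives, conditionally on $\mathcal F_{k-1}$:

- $\tilde A_k-I$ has mean $O(\sigma^2)$ and second moment $O(\sigma^2)$;
- $\tilde A_k-Y_k$ has mean $O(\sigma^2(\eta+\sigma))$ and second moment $O(\sigma^2(\eta+\sigma)^2)$.

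The difference $X_k=\tilde\Phi_k-\Phi(k\sigma^2)$ satisfies

$$X_k-X_{k-1}=(\tilde A_k-I)X_{k-1}+(\tilde A_k-Y_k)\Phi((k-1)\sigma^2).$$

Apply Cauchy–Schwarz to the sum of the conditional means, and Doob's inequality to the remaining martingale. This yields

$$\mathbb E\max_{j\le k}\|X_j\|^2\le C\sigma^2\sum_{j<k}\big(\mathbb E\|X_j\|^2+(\eta+\sigma)^2\big).$$

Grönwall's inequality bounds the left side by $C(\eta+\sigma)^2$. Markov's inequality finishes the proof. ∎

By visibility, $[V\ G]$ has full column rank near $x^*$. Define the smooth matrices

$$\Lambda=[I_r\ \ 0]\,[V\ G]^+,\qquad L=(I-V\Lambda)H^+,$$

where $^+$ denotes the pseudoinverse. Since $\operatorname{Ker}H$ is the range of $V$,

$$\Lambda V=I,\qquad\Lambda G=0,\qquad\Lambda L=0,\qquad I-LH=V\Lambda .$$

Put $W_k=\Lambda(\hat x_k^-)P_k^{0-}\Lambda(\hat x_k^-)^\top$.

**Lemma 3.** *Suppose that $|u_k|\le\sqrt\sigma$ for all $k\le k_\sigma$, and that $\sigma$ is small relative to $\eta$. Then $\|P_1^{0-}\|+\|W_1\|\le C\sigma^2$. If $1\le k\le\kappa$ and $|\hat x_k-x^*|\le3\eta$, then $\|P_k^0\|\le C(\|W_k\|+\sigma^2)$. If $1\le k<\kappa$, the same bound holds for $P_{k+1}^{0-}$, and*

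$$W_{k+1}\preceq A_{k+1}W_kA_{k+1}^\top+C\sigma^2\big(|u_{k+1}|^2+|\hat x_k-\hat x_k^-|^2\big)I .$$

*Proof.* For $k\le\kappa$ we have $|\hat x_k^--x^*|\le2\eta$. The first bound is immediate. The Kalman gain minimizes the Joseph form of the updated covariance in the semidefinite order. Comparing it with the gain $L(\hat x_k^-)$ gives

$$P_k^0\preceq V(\hat x_k)W_kV(\hat x_k)^\top+\sigma^2\Delta_kL(\hat x_k^-)RL(\hat x_k^-)^\top\Delta_k^\top .$$

This proves the norm bounds.

Now propagate this inequality, and multiply it by $\Lambda'=\Lambda(\hat x_{k+1}^-)$ on the left and by $\Lambda'^\top$ on the right. By (5), $\Lambda'F_{k+1}V(\hat x_k)=A_{k+1}$. The other two coefficients are $\Lambda'F_{k+1}\Delta_kL(\hat x_k^-)$ and $\Lambda'G_{k+1}$. They are smooth in $(\hat x_k^-,\hat x_k,u_{k+1})$, and they vanish when $u_{k+1}=0$ and $\hat x_k=\hat x_k^-$. Hence both are $O(|u_{k+1}|+|\hat x_k-\hat x_k^-|)$. ∎

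For $\Gamma\ge2$, let $\mathcal G$ be the event on which all of the following hold:

- $|\xi_k|,|w_k|\le\sigma^{-1/2}$ for $k\le k_\sigma$, and $\sigma^2\sum_{k\le k_\sigma}(1+|\xi_k|^4+|w_k|^4)\le C_1$;
- $\|\Phi(t)^{\pm1}\|\le\Gamma/2$ for $t\le\tau$;
- $\|\Phi_k-\Phi(k\sigma^2)\|\le\sqrt\eta$ for $k\le\kappa$.

Fix $C_1$ so that the first condition has probability tending to one. Given $\varepsilon>0$, choose $\Gamma$ large. By Lemma 2, for all small $\eta$ we then have $\liminf_{\sigma\to0}\Pr(\mathcal G)\ge1-\varepsilon$. Moreover, $\|\Phi_k^{\pm1}\|\le\Gamma$ on $\mathcal G$ for $k\le\kappa$.

### C. Proof of Theorem 1

Work on $\mathcal G$, intersected with the event that every estimate lies within $\eta$ of $x^*$. Then $|\hat x_k-\hat x_k^-|\le3\eta$. Multiply the recursion of Lemma 3 by $\Phi_{k+1}^{-1}$ and its transpose, and sum over $k$. This gives

$$\|\Phi_k^{-1}W_k\Phi_k^{-\top}\|\le C\Gamma^2(\sigma^2+\eta^2),\qquad\|P_k^0\|\le C\Gamma^4(\sigma^2+\eta^2).$$

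By (6), the difference in the theorem is at most $C(1+s^2)\Gamma^4(\sqrt\eta+\sigma^2)$. Let $\sigma$, then $\eta$, then $\varepsilon$ tend to zero. ∎

### D. Proof of Theorem 2

Work on $\mathcal G$ with $\sigma$ small. Constants $C'$ may also depend on $\Gamma$ and $M'$.

*Step 1: the remainder stays small.* Suppose that $k\le\kappa$ and $\sigma^2\sum_{j\le k}q_j^2\le M'$. We claim that, for $1\le j\le k$,

$$\|P_j^{0-}\|+\|P_j^0\|\le C'\sigma^2,\qquad|\nu_j|+|\delta_j|\le C'\sqrt\sigma,\qquad|\hat x_j-\hat x_j^-|\le2|\delta_j| .$$

Since $K_jS_jK_j^\top\preceq P_j^{0-}$, we always have $|\delta_j|^2\le\|P_j^{0-}\|q_j$. Put

$$\ell_j=\sigma^2+\max_{1\le i\le j}\|\Phi_i^{-1}W_i\Phi_i^{-\top}\| ,$$

so that $\ell_1\le C\Gamma^2\sigma^2$. Assume the claim for indices below $j$. Lemma 3 gives $\|P_i^{0-}\|\le C\Gamma^2\ell_i$ for $i\le j$, and

$$\ell_{i+1}\le\ell_i\big(1+C\Gamma^4(|u_{i+1}|^2+\sigma^2q_i)\big)\qquad(i<j).$$

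Here $\sum|u_i|^2\le C_1$, and $\sigma^2\sum_{i\le k} q_i\le\sqrt{\tau M'}$ by Cauchy–Schwarz. Hence $\ell_j\le C'\sigma^2$, with $C'$ independent of $j$.

As $q_j\le\sqrt{M'}/\sigma$, it follows that $|\delta_j|^2\le C'\sigma$ and $|\nu_j|^2\le\|S_j\|q_j\le C'\sigma$. Now (3) gives $|\hat x_j-\hat x_j^-|\le2|\delta_j|$ and $|\hat x_j-x^*|\le3\eta$. Lemma 3 then bounds $P_j^0$, which closes the induction.

*Step 2: the NEES is large.* Suppose that $\sigma^2\sum_{j\le\kappa}q_j^2\le M'$, since otherwise the event in (10) occurs.

First suppose that $|\hat x_\kappa-x^*|>\eta$. We have $h(\hat x_\kappa^-)-h(x^*)=\sigma w_\kappa-\nu_\kappa$, so Step 1 gives $|h(\hat x_\kappa)-h(x^*)|\le C'\sqrt\sigma$. The map $x\mapsto(\Theta x,h(x))$ has injective differential at $x^*$. Therefore $|\hat\zeta_\kappa|\ge c\eta$ for small $\sigma$. By (6) and Step 1,

$$\mathcal E_\kappa\ge\frac{c\eta^2}{C\Gamma^2s^2+C'\sigma^2}.$$

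This exceeds $M$ when $s$ and $\sigma$ are small.

Otherwise $\kappa=k_\sigma$, and all estimates lie within $\eta$ of $x^*$. Then, uniformly in $k$,

$$\big\|s^{-2}\Theta P_k\Theta^\top-\Phi(k\sigma^2)\Sigma\Phi(k\sigma^2)^\top\big\|\le C\Gamma^2\sqrt\eta+C'\sigma^2/s^2 .$$

By (4) and the continuity of $\Phi$, we get $\max_k\mathcal E_k\ge Z(\tau)-C_\Gamma\sqrt\eta-o(1)$ as $\sigma\to0$, where $C_\Gamma$ is independent of $\eta$.

The left side of (10) is thus at least $\Pr(Z(\tau)>M+C_\Gamma\sqrt\eta)-\varepsilon$. Let $\eta$ and then $\varepsilon$ tend to zero.

*Step 3: the square case.* Rescale the output so that $R=I$. This changes neither the filter nor $q_k$. We show by induction that, for a suitable $M'$, the hypothesis of Step 1 holds on $\mathcal G$ for every $k\le\kappa$.

Assume it for $k-1$, and let $j\le k-1$. Step 1 gives $\|K_j\|\le C'$, and hence $|\delta_j|^2\le C'\sqrt\sigma|\nu_j|$. By (3),

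$$y_j-h(\hat x_j)=\sigma^2S_j^{-1}\nu_j+O(|\delta_j|^2).$$

Invertibility of $HG$ gives $S_j\succeq\sigma^2(I+H_jG_jG_j^\top H_j^\top)\succeq(1+c)\sigma^2I$. So there is $\chi<1$, independent of $M'$, such that for small $\sigma$

$$|\nu_{j+1}|\le\chi|\nu_j|+C\sigma(|\xi_{j+1}|+|w_j|+|w_{j+1}|).$$

Also $|\nu_1|\le C\sigma(|\xi_1|+|w_1|)$. Minkowski's inequality in $\ell^4$ yields

$$\sigma^2\sum_{j\le k}q_j^2\le\sigma^2\sum_{j\le k}|\nu_j/\sigma|^4\le CC_1(1-\chi)^{-4}.$$

The right side does not depend on $M'$, so we may take it as $M'$. Step 2 then applies on all of $\mathcal G$. ∎

### E. Proof of Theorem 3

Differentiating (5) at $u=0$ shows that the $a$th column of $VB_j$ is $[V_a,g_j]$. Hence $T$ is symmetric exactly when $B_1,\dots,B_d$ vanish identically.

(a) Choose $x^*$ at which some $B_j$, $j\ge1$, is nonzero. The conditions $HGc\ne0$ and $B:=\sum_jc_jB_j(x^*)\neq0$ each exclude a proper subspace of channels $c$. Choose $c$ satisfying both. In this channel, (8) has the single noise coefficient $B$.

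If $\operatorname{tr}B\ne0$, then $\log\det\Phi(\tau)$ is a nondegenerate Gaussian variable, and (9) proves the claim for every $\Sigma$.

If $\operatorname{tr}B=0$, then $B$ is not a multiple of $I$. So there are orthogonal unit vectors $v,\omega$ with $\omega^\top Bv\ne0$. The process $\omega^\top\Phi(t)^{-1}v$ has quadratic variation $\int_0^\tau(\omega^\top\Phi^{-1}Bv)^2dt>0$. It is therefore almost surely not identically zero. For $\Sigma=vv^\top+\epsilon(I-vv^\top)$,

$$rZ(\tau)=\max_{t\le\tau}\|\Sigma^{-1/2}\Phi(t)^{-1}\Sigma^{1/2}\|_F^2\ge\epsilon^{-1}\max_{t\le\tau}\big(\omega^\top\Phi(t)^{-1}v\big)^2 .$$

The right side tends to infinity almost surely as $\epsilon\to0$.

(b) A vector field is preserved by the flow of any field that commutes with it. Hence $A\equiv I$, and (6) applies.

(c) Each $V_a$ annihilates $h$, so $[V_a,V_b]$ does too. Thus $[V_a,V_b]=\sum_ic_{ab}^iV_i$ with smooth coefficients. The Jacobi identity gives $[g_j,[V_a,V_b]]=0$, so $g_jc_{ab}^i=0$. Every iterated bracket of the $g_j$ then annihilates $c_{ab}^i$, which is therefore constant. ∎

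### F. Proof of Theorem 4

The bases of two matched transformations are related by $V'=VU(x)$, with $U$ smooth and invertible. Then $A'(x,u)=U(f(x,u))^{-1}A(x,u)U(x)$. Hence

$$\rho_{T'}=\rho_T+\mathcal L\varphi,\qquad\varphi=-\log|\det U| .$$

Every smooth $\varphi$ occurs, through $T'=e^{\varphi/r}T$. In particular, $\int\rho_T\,d\mu$ is the same for all matched $T$.

Use this scaling to choose $T_0$ so that the density $\mu_{h(x)}$ assigns unit volume to the columns of $V(x)$. Then $\det A(x,u)=\pi(x,u)$, and so $\int\det A(x,u)\,\mu_y(dx)=1$ for all $u$ and $y$. Differentiate twice in $u_j$ at zero and sum over $j$:

$$\int\Big(2\rho_{T_0}+\sum_{j\ge1}(\operatorname{tr}B_j)^2\Big)d\mu_y=0 .$$

Since $\operatorname{tr}B_j=\partial_{u_j}\log\pi(\cdot,0)$, integration over $y$ gives

$$\int2\rho_T\,d\mu=-\mathcal J\qquad\text{for every matched }T. \tag{14}$$

Thus $\min2\rho_T\le-\mathcal J$. Conversely, by (14) the equation $\mathcal L\varphi=-\mathcal J/2-\rho_{T_0}$ has a smooth solution. Then $T=e^{\varphi/r}T_0$ has $2\rho_T\equiv-\mathcal J$. This proves (12).

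For (a), let $x^*$ minimize $\rho_T$. By (9), $Z(\tau)\ge e^{\mathcal J\tau/r}$ with probability at least $1/2$. Apply the square case of Theorem 2.

For (b), the flow property gives

$$\log\det A(x,u)=\int_0^1\sum_ju_j\operatorname{tr}B_j(f(x,tu))\,dt. \tag{15}$$

By compactness, this is $O(|u|)$, and its second-order Taylor remainder is $O(|u|^3)$, uniformly in $x$. Given the past, $\log\det A_k$ therefore has mean $-\sigma^2\mathcal J/2+O(\sigma^3)$ and bounded variance. The strong law for martingales proves (b).

For (c), if $\mathcal J=0$ then $\operatorname{tr}B_j\equiv0$ for $T_0$. When $r=1$, this means that $T_0$ is symmetric. Conversely, a symmetric $T$ has $\rho_T\equiv0$ by (15), so $\mathcal J=0$ by (14). ∎

### G. Proof of Theorem 5

Let $x_k^*$ be the trajectory from $x^*$ under the true inputs. We first show that $\max_{k\le k_\sigma}|\hat x_k-x_k^*|\to0$ in probability.

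The error $e_k=\hat b_k-b_k$ satisfies $e_0=0$ and

$$e_k=(I-K)(e_{k-1}+\sigma\xi_k)+\sigma Kw_k,\qquad\hat u_k=\bar u_k+e_k-e_{k-1}.$$

Use an orthonormal eigenbasis of $R$. In this basis $K$ is diagonal with entries in $(0,1)$. The components of $e$ are then independent centered Gaussian sequences, with covariances $O(\sigma^2\chi^{|k-l|})$ for some $\chi<1$. With probability tending to one, $\max_k|e_k|\le\bar e:=\sigma\log(1/\sigma)$.

For $i<j$, put $\alpha_k^{ij}=\frac12(e_{k-1,i}e_{k,j}-e_{k-1,j}e_{k,i})$. Independence of the components gives $|\mathbb E\,\alpha_k^{ij}\alpha_l^{ij}|\le C\sigma^4\chi^{|k-l|}$. Every partial sum up to $k_\sigma$ therefore has second moment $O(\sigma^2)$.

Apply Chebyshev's inequality at the $O(1/\sigma)$ multiples of $\lfloor1/\sigma\rfloor$. Between consecutive multiples, the sum changes by at most $\bar e^2/\sigma$. Hence, with probability tending to one,

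$$\max_{k\le k_\sigma}\Big|\sum_{l\le k}\alpha_l^{ij}\Big|\le2\sigma^{1/4}. \tag{16}$$

Put $x_k'=f(\hat x_k,-e_k)$, so that $\hat x_k=f(x'_k,e_k)$. One obtains $x_k'$ from $x'_{k-1}$ by the successive inputs $e_{k-1}$, $\bar u_k+e_k-e_{k-1}$ and $-e_k$. When $e_{k-1}=e_k=0$, their composition is $f(\cdot,\bar u_k)$. When $\bar u_k=0$, the inputs form a closed triangle with signed areas $\alpha_k^{ij}$. Taylor expansion gives, uniformly on compact sets,

$$x_k'=f(x'_{k-1},\bar u_k)+\sum_{i<j}\alpha_k^{ij}[g_i,g_j](x'_{k-1})+O(\bar e^3+\bar e|\bar u_k|). \tag{17}$$

The points $x_k^*$ lie in a fixed compact set. Stop at the first time that $|x_k'-x_k^*|>1$. Up to this time, the total variation of $x'$ is $O(1+k_\sigma\bar e^2)=O(\log^2\sigma)$. Summation by parts and (16) bound the partial sums of the bracket terms in (17) by $O(\sigma^{1/4}\log^2\sigma)$. The remainders sum to $o(1)$.

The map $f(\cdot,\bar u_k)-\mathrm{id}$ has local Lipschitz constant $O(|\bar u_k|)$, and these constants have a bounded sum. Grönwall's inequality gives $\max|x_k'-x_k^*|=o(1)$ up to the stopping time, which therefore does not occur. Hence $\max_k|\hat x_k-x_k^*|\to0$ in probability.

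Now adjoin to $z$ a matrix $J$ with $\dot J=\sum_ju_j\partial_z\gamma_j(x)J$ and $J_0=I$. The enlarged system has smooth complete flows, and its true trajectory again stays in a fixed compact set. The same argument shows that $D_k\cdots D_1-J_k\to0$ uniformly in probability, where $J_k=\partial z_k/\partial z_0$ along $x_k^*$. So $P_k^z=s^2J_k\Sigma J_k^\top+o(1)$ as $\sigma\to0$.

Since the path length is bounded, so are $J_k^{\pm1}$ and the second derivatives of $z_0\mapsto z_k$ near $z^*$. The data are independent of $z_0$. Therefore

$$\mathcal M_k=s^2J_k\Sigma J_k^\top+O(s^3)+o(1),$$

uniformly in $k$, in probability as $\sigma\to0$. Letting $s\to0$ completes the proof. ∎
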